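# A Short Proof of the Error Bounds for the Proximal Robbins–Monro Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal updates protect stochastic approximation against a poorly chosen learning rate. Toulis, Horel and Airoldi (2021) quantified this in their main theorem, a bound on the mean squared error in which the initial error is never amplified. Known proofs of such bounds either estimate sums of products of varying factors, or run an induction from a burn-in index. In this paper, we show that for learning rates proportional to $n^{-\gamma}$ with $\gamma<1$, one geometric series is enough. We freeze the contraction factor at its final value, and use that a convex function is largest at an endpoint. This gives the theorem with a smaller constant and an explicit remainder. For $\gamma=1$ the original statement fails in one range of parameters. We identify that range and prove the statement everywhere else. We also give short proofs of the accompanying results on convergence, deviance, and stochastic fixed points.

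## 1 Introduction

Robbins and Monro (1951) showed how to locate a zero $\theta_\star$ of a function $h$ that is observed only through noise. With learning rates $\gamma_n$ and centered errors $\varepsilon_n$, their procedure is

$$\theta_n=\theta_{n-1}-\gamma_n\big(h(\theta_{n-1})+\varepsilon_n\big).\tag{1}$$

When $h$ is a gradient, this is stochastic gradient descent. Its weakness is that large early steps can magnify the initial error enormously before convergence sets in (Moulines and Bach, 2011).

Toulis, Horel and Airoldi (2021), henceforth THA, addressed this with the *stochastic proximal point algorithm*,

$$\theta_n^+=\theta_{n-1}-\gamma_nh(\theta_n^+),\qquad \theta_n=\theta_n^+-\gamma_n\varepsilon_n,\tag{2}$$

which includes their proximal Robbins–Monro procedure. Their central stability guarantee is the bound on $\zeta_n=\mathrm E\|\theta_n-\theta_\star\|^2$ in their Theorem 3, which they call the main theorem when proving it. Our goal is a simpler proof of that theorem. All references to THA use the numbering of the arXiv version.

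## 2 The fixed-horizon argument: An overview

Under strong convexity with parameter $\mu$, one step of Equation (2) gives

$$\zeta_k\le(1+\mu\gamma_k)^{-2}\zeta_{k-1}+\sigma^2\gamma_k^2.\tag{3}$$

The work lies in solving this recursion, because its contraction factor changes with $k$.

Our idea is to fix the horizon $n$ first. Let $r=1/(1+\mu\gamma_n)$. Every step up to time $n$ contracts by $r^2$ or better, and so

$$\zeta_n\le r^{2n}\zeta_0+\sigma^2\sum_{k=1}^n r^{n-k}\cdot\big(r^{n-k}\gamma_k^2\big).\tag{4}$$

The factor in parentheses is log-convex in $k$, so it is largest at $k=1$ or at $k=n$. What remains is a geometric series. The endpoint $k=n$ produces the leading noise term of the theorem, and the endpoint $k=1$ produces the remainder.

Section 2.1 compares this argument with earlier ones. Section 3 states the results for Equation (2), and Section 4 treats its nested implementation. Complete proofs are in the appendices, and they use no lemma of THA.

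### 2.1 Related work and contributions

Recursions such as (3) are usually solved in one of two ways. The first is induction against a trial bound, which goes back to Chung (1954). THA take this route, through a lemma on products, a recursion lemma of Toulis and Airoldi (2017), and a corollary that requires $\sum\gamma_n^2<\infty$. See Lee et al. (2022) for an extension of the Toulis–Airoldi analysis. Jiang et al. (2024, Lemma 2.4) give a concise modern form of the induction. It requires a sufficiently large offset in the learning rate, which for $\gamma_n=\gamma_1n^{-\gamma}$ amounts to a burn-in period.

The second way is to unroll the recursion and estimate the resulting sum of products. Moulines and Bach (2011) do this for stochastic gradients, and Patrascu and Necoara (2018) for proximal points. The closest argument to ours is that of Dalal et al. (2018, Theorem 4.3). They also divide the contraction into two halves, summing one and maximizing the other. Because their contraction factor varies, they need a Riemann sum for the first half, and separate estimates before and after a threshold index for the second. Freezing the factor removes both steps.

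*Table 1: Ways to solve a recursion of type (3) when $\gamma<1$.*

| Proof | Initial error | Accumulated noise | Auxiliary index |
|---|---|---|---|
| THA | product lemma, estimate of $\sum k^{-\gamma}$ | imported recursion lemma and a corollary | burn-in |
| Jiang et al. | integral test | induction with a tangent-line estimate | offset |
| Moulines–Bach; Patrascu–Necoara | integral test | sum of products, cut in two | cut point |
| Dalal et al. | integral test | Riemann sum, eventual monotonicity | threshold |
| This paper | Bernoulli's inequality | endpoint maximum, geometric series | none |

Several ingredients are standard. The contraction in (3) is that of Rockafellar (1976), and THA derive (3) with $1+2\mu\gamma_k$ in place of the square. Bernoulli's inequality is used for the initial error by Patrascu and Necoara, and in an equivalent form by THA. For $\gamma=1$ we use the classical asymptotics of $\prod(1+c/k)$.

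Our main contribution is the passage from (3) to an explicit bound through (4), together with the exact range in which THA's statement for $\gamma=1$ is valid.

Fixing the horizon also simplifies the deviance bound, where it replaces THA's implicit nonlinear recursion by a pigeonhole argument. That argument adapts the telescoping and monotonicity analysis of deterministic proximal points (Güler, 1991). Comparing the last iterate with earlier ones is familiar from stochastic gradients (Shamir and Zhang, 2013; Beretta et al., 2026). Faster last-iterate rates are known for related proximal methods (Vaidyan et al., 2026), and we claim no new rate.

Our proofs of almost sure convergence and of the nested bound follow the outlines in THA, the former due to Gladyshev (1965). We only shorten them and make their hypotheses precise.

## 3 Theory of the stochastic proximal point algorithm

We work in the setting of THA. The function $h=\nabla F$ is the gradient of a convex potential on a convex set $\Theta\subseteq\mathbb R^p$, and $h(\theta_\star)=0$. As Equation (2) presupposes, the points $\theta_n$ and $\theta_n^+$ lie in $\Theta$. In Theorems 1 and 4 only, we take $\Theta=\mathbb R^p$.

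The iterates are adapted to a filtration $(\mathcal F_n)$, and $\zeta_0<\infty$. We write $b_n=\mathrm O(a_n)$ if $b_n\le Ma_n$ for all $n$, where $M$ does not depend on $n$. Each result uses some of the following assumptions.

**Assumption 1.** $\gamma_n=\gamma_1n^{-\gamma}$, with $\gamma_1>0$ and $0<\gamma\le1$.

**Assumption 2.** $h$ is $L$-Lipschitz, with $L>0$.

**Assumption 3.** For every $\theta\neq\theta_\star$ in $\Theta$, the quantity $(\theta-\theta_\star)^\top h(\theta)$ is

- (a) nonnegative;
- (b) positive; or
- (c) at least $\mu\|\theta-\theta_\star\|^2$, with $\mu>0$.

**Assumption 4.** $\mathrm E(\varepsilon_n\mid\mathcal F_{n-1})=0$ and $\mathrm E(\|\varepsilon_n\|^2\mid\mathcal F_{n-1})\le\sigma^2$, with $\sigma>0$.

### 3.1 Convergence

**Theorem 1.** *Under Assumptions 1, 2, 3(b) and 4, with $\gamma>1/2$, we have $\theta_n\to\theta_\star$ almost surely.*

*Remark 3.1.* THA use $\gamma>1/2$ in the proof of their Theorem 1 but omit it from the statement. It is necessary. For $\gamma\le1/2$, take independent scalar errors equal to $\pm\sigma n^\gamma$ with probability $n^{-2\gamma}/2$ each, and zero otherwise. By the Borel–Cantelli lemma, $|\theta_n-\theta_n^+|=\sigma\gamma_1$ infinitely often. Since $|\theta_n^+-\theta_\star|\le|\theta_{n-1}-\theta_\star|$, this rules out convergence to $\theta_\star$.

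### 3.2 Non-asymptotic analysis

We first bound the deviance under plain convexity, and then the squared error under strong convexity.

**Theorem 2.** *Let Assumptions 1, 2, 3(a) and 4 hold, with $\gamma>1/2$, and put $\Gamma^2=\zeta_0+\sigma^2\sum_{k\ge1}\gamma_k^2+\sigma^2\gamma_1^2$. For every $n\ge1$,*

$$\mathrm E\big(F(\theta_n)-F(\theta_\star)\big)\le\frac{\Gamma^2}{n\gamma_n}+\Gamma\sigma\sqrt{L\gamma_n}+2L\sigma^2\gamma_n^2.\tag{5}$$

This one inequality contains the three cases of THA's Theorem 2.

- For $\gamma>2/3$ it gives $[\Gamma^2/\gamma_1+\mathrm o(1)]\,n^{\gamma-1}$. Their constant is the larger $2\Gamma^2/(\gamma\gamma_1)$.
- For $\gamma<2/3$ it gives their bound $[\Gamma\sigma\sqrt{L\gamma_1}+\mathrm o(1)]\,n^{-\gamma/2}$.
- For $\gamma=2/3$ it gives $[(2+2\sqrt x)\Gamma^2/(2\gamma_1)+\mathrm o(1)]\,n^{-1/3}$, where $x=\gamma_1^3L\sigma^2/\Gamma^2$. They have the larger $3+\sqrt{9+4x}$ in place of $2+2\sqrt x$.

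We now come to the main theorem. Define

$$c=\mu\gamma_1,\qquad \kappa=1+2c,\qquad c_\star=\frac{1+\sqrt{17}}8=0.64038\ldots$$

**Theorem 3 (Main theorem).** *Let Assumptions 1, 3(c) and 4 hold.*

*(a) For every $n\ge1$, with $r=1/(1+\mu\gamma_n)$,*

$$\zeta_n\le r^{2n}\zeta_0+\frac{\sigma^2}{1-r}\max\big\{\gamma_n^2,\ \gamma_1^2r^{n-1}\big\}.\tag{6}$$

*Consequently, if $\gamma<1$,*

$$\zeta_n\le\kappa^{-n^{1-\gamma}}\zeta_0+\sigma^2\frac{\gamma_1\kappa}{\mu}\,n^{-\gamma}+\mathrm O(n^{-\gamma-1}).\tag{7}$$

*(b) If $\gamma=1$, and either $\zeta_0>0$ or $c\ge c_\star$, then*

$$\zeta_n\le n^{-\log\kappa}\zeta_0+\sigma^2\frac{\gamma_1\kappa}{\mu}\,n^{-1}+\mathrm O(n^{-2}).\tag{8}$$

Inequalities (7) and (8) are the two assertions of THA's Theorem 3, with the same constants. Inequality (6) says more in two respects. First, it has no unspecified constant. Second, for $\gamma<1$ and large $n$, its noise term equals $\sigma^2\gamma_n(1+\mu\gamma_n)/\mu$. Thus the factor $\kappa$ in the noise term of (7) can be replaced by $1+\mathrm o(1)$.

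THA state (8) without any condition on $\zeta_0$ or $c$. The case that we exclude is exactly the one in which it can fail.

**Proposition 1.** *Let $\gamma=1$ and $0<c<c_\star$. Take $p=1$, $h(\theta)=\mu\theta$, $\theta_0=0$, and independent errors uniform on $\{-\sigma,\sigma\}$. Then Assumptions 1–4 hold, and (8) is false.*

*Remark 3.2.* The implied constant in (7) does not depend on $\zeta_0$, and neither does the one in (8) when $c\ge c_\star$. When $c<c_\star$ it must depend on $\zeta_0$. Otherwise, letting $\theta_0\to0$ for each fixed $n$ would contradict Proposition 1.

*Remark 3.3.* The proof of (6) uses only that $(\gamma_k)$ is non-increasing and log-convex. It therefore also covers constant, shifted polynomial, and geometric learning rates.

## 4 Approximate implementation with stochastic fixed points

The point $\theta_n^+$ usually cannot be computed. THA approximate it by an inner loop, which starts from $w_1=\theta_{n-1}$ and sets

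$$w_k=w_{k-1}-\alpha\big(\gamma_nH(w_{k-1},\xi_k)+w_{k-1}-w_1\big)\quad(2\le k\le K),\qquad\theta_n=w_K.\tag{9}$$

Here $H(w,\xi)$ is a noisy observation of $h(w)$. Assumption 4 now applies to each inner error, conditionally on all earlier observations. The following is their Theorem 5.

**Theorem 4.** *Let Assumptions 2, 3(c) and 4 hold. Take $\gamma_n\equiv\gamma_1$ and $\alpha=2a/K$, where $e^{-a}<\mu/L$ and $K\ge\max\{2,\,2a(1+\gamma_1L)^2\}$. With $C=(1+e^{-a}\gamma_1L)/(1+\gamma_1\mu)<1$,*

$$\mathrm E\|\theta_n-\theta_\star\|\le C^n\,\mathrm E\|\theta_0-\theta_\star\|+\frac{\gamma_1\sigma\sqrt{2a}}{(1-C)\sqrt K}.$$

*Remark 4.1.* The condition $K\ge2$ only ensures that the loop makes an update. The original proof counts $K$ updates, whereas Equation (9) makes $K-1$. Ours uses the actual count, and compensates with a sharper contraction per update.

## 5 Concluding remarks

For $\gamma<1$, the stability bound of the proximal Robbins–Monro method can be obtained from the weakest contraction along the path alone. This is why one geometric series suffices. For $\gamma=1$ the earlier, stronger contractions matter, and the stated bound holds uniformly in the initial error exactly when $\mu\gamma_1\ge c_\star$. We have not revisited the asymptotic normality theorem of THA, which rests on a different, classical argument.

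## Appendix A. Proofs for the stochastic proximal point algorithm

*Conventions.* We translate so that $\theta_\star=0$ and $F(0)=0$. Since $h$ is monotone, the equation $\theta_{k-1}=\theta_k^++\gamma_kh(\theta_k^+)$ makes $\theta_k^+$ a 1-Lipschitz function of $\theta_{k-1}$. Hence $\theta_k^+$ is $\mathcal F_{k-1}$-measurable, and Assumption 4 gives

$$\mathrm E(\|\theta_k\|^2\mid\mathcal F_{k-1})\le\|\theta_k^+\|^2+\sigma^2\gamma_k^2.\tag{10}$$

The proof of the main theorem, in Section A.3, needs nothing else from this appendix.

For Theorems 1 and 2, let $D_k=h(\theta_k^+)^\top\theta_k^+\ge0$. Expanding the square gives $\|\theta_{k-1}\|^2\ge\|\theta_k^+\|^2+2\gamma_kD_k$, so that

$$\mathrm E(\|\theta_k\|^2\mid\mathcal F_{k-1})\le\|\theta_{k-1}\|^2-2\gamma_kD_k+\sigma^2\gamma_k^2.\tag{11}$$

When $\gamma>1/2$, taking expectations and summing yields

$$2\sum_{k\ge1}\gamma_k\,\mathrm ED_k\le\Gamma^2.\tag{12}$$

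### A.1 Proof of Theorem 1

By (11), $\|\theta_n\|^2+\sigma^2\sum_{k>n}\gamma_k^2$ is a nonnegative supermartingale. Such a process converges almost surely to a finite limit, and therefore so does $\|\theta_n\|$.

The series $\sum\gamma_n^2\|\varepsilon_n\|^2$ and $\sum\gamma_nD_n$ have finite expectations, and $\sum\gamma_n=\infty$. Hence, almost surely, $\theta_n-\theta_n^+\to0$ and $\liminf D_n=0$. The bounded sequence $(\theta_n^+)$ then has a cluster point $z$ with $h(z)^\top z=0$. Assumption 3(b) forces $z=0$, so the limit of $\|\theta_n\|$ is zero. ∎

### A.2 Proof of Theorem 2

Convexity gives $F(\theta_j^+)\le D_j$ and $F(\theta_j^+)\le F(\theta_{j-1})-\gamma_j\|h(\theta_j^+)\|^2$. Assumption 2 gives

$$F(\theta_j)\le F(\theta_j^+)-\gamma_jh(\theta_j^+)^\top\varepsilon_j+\tfrac L2\gamma_j^2\|\varepsilon_j\|^2,$$

where the middle term has mean zero. Chaining these inequalities from step $k$ to step $n$, we get

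$$\mathrm EF(\theta_n)\le\mathrm ED_k+\frac{L\sigma^2}2\sum_{j=k}^n\gamma_j^2\qquad(1\le k\le n).$$

Let $0<t\le1/2$, and consider the last $\lceil tn\rceil$ indices up to $n$. Each such index $j$ exceeds $(1-t)n$, so $\gamma_n\le\gamma_j\le\gamma_n/(1-t)$. By (12), one of them, say $k$, has $\mathrm ED_k\le\Gamma^2/(2tn\gamma_n)$. Thus

$$\mathrm EF(\theta_n)\le\frac{\Gamma^2}{2tn\gamma_n}+\frac{L\sigma^2\gamma_n^2\,(tn+1)}{2(1-t)^2}.$$

Choose $t=1/(2+s)$, with $s=n\gamma_n\sigma\sqrt{L\gamma_n}/\Gamma$. Then $t/(1-t)^2=(2+s)/(1+s)^2\le1/s$ and $(1-t)^{-2}\le4$. The right-hand side is therefore at most

$$\frac{\Gamma^2}{n\gamma_n}+\frac{\Gamma^2s}{2n\gamma_n}+\frac{L\sigma^2n\gamma_n^2}{2s}+2L\sigma^2\gamma_n^2.$$

Each of the two middle terms equals $\tfrac12\Gamma\sigma\sqrt{L\gamma_n}$. ∎

### A.3 Proof of Theorem 3

By the Cauchy–Schwarz inequality and Assumption 3(c),

$$\|\theta_{k-1}\|\,\|\theta_k^+\|\ge\big(\theta_k^++\gamma_kh(\theta_k^+)\big)^\top\theta_k^+\ge(1+\mu\gamma_k)\|\theta_k^+\|^2.\tag{13}$$

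Together with (10), this proves (3). Also, by Bernoulli's inequality with exponent $k^{-\gamma}\le1$,

$$(1+\mu\gamma_k)^2\ge1+2ck^{-\gamma}\ge\kappa^{k^{-\gamma}}.\tag{14}$$

**Part (a).** Fix $n$. For $k\le n$, Inequality (3) implies $\zeta_k\le r^2\zeta_{k-1}+\sigma^2\gamma_k^2$, and unrolling this gives (4). The logarithm of $r^{n-k}\gamma_k^2$ is an affine function of $k$ minus $2\gamma\log k$. It is convex, so

$$r^{n-k}\gamma_k^2\le\max\{\gamma_n^2,\ \gamma_1^2r^{n-1}\}\qquad(1\le k\le n).$$

Since $\sum_{k=1}^nr^{n-k}\le1/(1-r)$, Inequality (6) follows.

To read off (7), note that $r^{2n}\le\kappa^{-n^{1-\gamma}}$ by (14), and that $1/r\le\kappa$ and $1/(1-r)\le\kappa/(\mu\gamma_n)$. Bounding the maximum by the sum, we obtain

$$\zeta_n\le\kappa^{-n^{1-\gamma}}\zeta_0+\sigma^2\frac{\gamma_1\kappa}\mu\,n^{-\gamma}+\sigma^2\frac{\gamma_1\kappa^2}\mu\,n^\gamma\kappa^{-n^{1-\gamma}/2}.$$

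For $\gamma<1$ the last term decays faster than every power of $n$. This proves part (a).

**Part (b).** Let $R_n=\prod_{k=1}^n(1+c/k)^2$, with $R_0=1$. Multiplying (3) by $R_k$ and summing gives

$$\zeta_n\le\frac{\zeta_0}{R_n}+\sigma^2\gamma_1^2v_n,\qquad v_n=\frac1{R_n}\sum_{k=1}^n\frac{R_k}{k^2}.\tag{15}$$

By (14), $R_n\ge\kappa^{\log n}=n^{\log\kappa}$. Hence (8) holds whenever $nv_n\le\kappa/c$ for all large $n$, because the remainder absorbs finitely many indices.

The series $\sum_k\big(\log(1+c/k)-c/k\big)$ converges, so $R_n\sim An^{2c}$ for some $A>0$. Therefore

$$v_n\sim\begin{cases}1/\big((2c-1)n\big),&c>1/2,\\ (\log n)/n,&c=1/2,\\ A'n^{-2c}\ \text{ for some }A'>0,&c<1/2.\end{cases}\tag{16}$$

For $c>1/2$, the difference $\kappa/c-1/(2c-1)$ has the sign of $4c^2-c-1$, which is the sign of $c-c_\star$. This proves (8) for $c>c_\star$.

If $c\le c_\star$, then $\log\kappa<\min\{1,2c\}$, so $\zeta_n=\mathrm o(n^{-\log\kappa})$ by (15) and (16). When $\zeta_0>0$, the first term of (8) alone then bounds $\zeta_n$ for large $n$.

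Only the boundary point $c=c_\star$ with $\zeta_0=0$ remains, and a direct check settles it. Put $B=\kappa/c=1/(2c-1)$, so that $B>3.56$ and $0.64<c<2/3$. We show that $v_n\le B/(n+2)$ for $n\ge3$. From $v_1=1$ and $v_n=n^2v_{n-1}/(n+c)^2+n^{-2}$, we get $v_2<0.83$ and $v_3<0.68<B/5$. After clearing denominators, the induction step from $n-1$ to $n$ requires

$$n^4+B(c^2+2c)n^3+Bc^2n^2\ge(n+c)^2(n+1)(n+2).$$

The left side exceeds $n^4+6n^3+n^2$, and the right side is below $(n+\tfrac23)^2(n+1)(n+2)$. These two bounds differ by $(15n^3-49n^2-36n-8)/9$, which is positive for $n\ge4$. ∎

### A.4 Proof of Proposition 1

Here $\theta_k=\theta_{k-1}/(1+\mu\gamma_k)-\gamma_k\varepsilon_k$, so (3) and (15) are equalities, and $\zeta_n=\sigma^2\gamma_1^2v_n$. Inequality (8) would give $\limsup nv_n\le\kappa/c$. By (16), however, $nv_n\to\infty$ if $c\le1/2$, and $nv_n\to1/(2c-1)>\kappa/c$ if $1/2<c<c_\star$. ∎

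## Appendix B. Proof for the approximate implementation

We use one textbook fact (Nesterov, 2004, Theorem 2.1.5). If $F$ is convex on $\mathbb R^p$ and $h=\nabla F$ is $L$-Lipschitz, then for all $w$ and $y$,

$$\|h(w)-h(y)\|^2\le L\,\big(h(w)-h(y)\big)^\top(w-y).\tag{17}$$

**Proof of Theorem 4.** Again let $\theta_\star=0$. Condition on everything before the $n$th inner loop, and write $\mathrm E'$ for the conditional expectation. Let $y=\theta_n^+$, so that $w_1=y+\gamma_1h(y)$. With $e_k$ denoting the $k$th inner error, Equation (9) reads

$$w_k-y=\Big[(1-\alpha)(w_{k-1}-y)-\alpha\gamma_1\big(h(w_{k-1})-h(y)\big)\Big]-\alpha\gamma_1e_k.$$

Since $\mu\le L$, we have $a>0$, and the hypothesis on $K$ gives $0<\alpha\gamma_1L\le1-\alpha$. Expanding the square and applying (17) then shows that the bracket has norm at most $(1-\alpha)\|w_{k-1}-y\|$. By Assumption 4,

$$\mathrm E'\|w_k-y\|^2\le(1-\alpha)^2\,\mathrm E'\|w_{k-1}-y\|^2+\alpha^2\gamma_1^2\sigma^2.$$

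Now $\|w_1-y\|\le\gamma_1L\|y\|$ and $(1-\alpha)^{2(K-1)}\le(1-\alpha)^K\le e^{-2a}$. Summing the geometric series gives

$$\mathrm E'\|w_K-y\|^2\le e^{-2a}\gamma_1^2L^2\|y\|^2+\alpha\gamma_1^2\sigma^2.$$

By the triangle inequality, Jensen's inequality, and (13),

$$\mathrm E'\|\theta_n\|\le(1+e^{-a}\gamma_1L)\|y\|+\gamma_1\sigma\sqrt\alpha\le C\|\theta_{n-1}\|+\gamma_1\sigma\sqrt\alpha.$$

Taking expectations and iterating over $n$ completes the proof. ∎
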